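# When Spectrum Leasing and Price Competition Yield Cournot Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies any number of operators that acquire spectrum and then compete in prices. The operators may have different convex costs, demand and supply may vary over finitely many states, and prices may be randomized. Users turned away by a sold-out operator are rationed by a rule from a class that runs from exclusive subscription to full carrier aggregation. For log-concave demand and a common sharing index of the rules, we prove that a Cournot outcome with positive prices and quantities is subgame perfect if and only if one explicit inequality holds for every operator in every state. The inequality involves only the demand elasticity, the market shares and the sharing index. In the high signal-to-noise ratio (SNR) model of Duan, Huang and Shou, this gives the exact amount of aggregation needed to clear the market. Under the exact Shannon rate, for $N\ge3$ operators with equal unit costs, opening a fraction $1/(N-1)$ of each band to aggregation suffices at every cost level, and no smaller fraction does. For two such operators with small costs, even full aggregation fails.

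## I. Introduction

Dynamic spectrum leasing lets a secondary operator rent bandwidth from its owner and resell it to users. The operator commits to a quantity before it announces a price. Such markets are often analyzed with the Cournot model, in which all bandwidth is sold at the price that clears the market. This is justified only if price-setting operators actually choose that outcome.

Duan, Huang and Shou [1] analyzed a leasing duopoly in which each user buys from a single operator. Their pricing game has no pure equilibrium with positive prices once the total lease passes a threshold, so they restrict the leases to stay below it. With low costs, this restriction determines their equilibria. We would like to know *when an unrestricted leasing market clears, and how the answer depends on the number of operators, on channel variation, and on the users' ability to combine bands.*

We use the three stages of [1]: investment, pricing and purchase. The difficulty is that a change of investment can lead to a pricing game whose equilibria are all mixed. No general solution of these games is known for three or more unequal sellers. We bound the deviator's revenue without solving them.

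The main results are as follows. All of them assume that the demand elasticity increases with price and that rationing is admissible (Definition 1).

- *A bound on mixed pricing equilibria.* Call a bandwidth profile stable if no operator gains from a marginal increase above the clearing price. An operator that expands from a stable profile earns at most the tangent line of its Cournot revenue. The same holds for cuts if demand is log-concave and the rules have a common sharing index (Theorem 2).
- *An exact condition for Cournot outcomes.* Under the last two assumptions, the market-clearing subgame perfect outcomes are exactly the Cournot equilibria that are stable in every state. This holds for any number of operators with convex investment costs (Theorem 3).
- *Sharp thresholds at high SNR.* For linear costs we find the smallest common index that clears the market. With one state and lowest unit cost $C_1<1$, an index of $((1-C_1)/(1+C_1))^2$ makes Cournot the unique outcome with nonrandom leases, whatever the rivals' number and costs (Theorem 4).
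- *A different answer at general SNR.* With equal unit costs, a set-aside of $1/(N-1)$ always suffices for $N\ge3$. No admissible rule suffices for $N=2$ when the cost is small (Theorem 5).

Section II gives the model and Section III the general theorems. Sections IV and V treat the two SNR regimes, Section VI evaluates profits and user payoffs, and Section VII concludes. The proofs are in the Appendix.

### A. Related Work

Kreps and Scheinkman [2] proved that capacity choice followed by price competition yields the Cournot outcome for two firms with concave demand and efficient rationing. Under the same rationing, Osborne and Pitchik [3] studied a duopoly with more general demand, and Boccard and Wauthy [4] extended [2] to oligopoly. Davidson and Deneckere [5] showed that the conclusion can fail under other rules, because a firm may want to raise its price at the Cournot capacities. The necessity half of our condition is their argument.

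Madden [6] recovered the Cournot outcome for rules between efficient and proportional when demand is elastic everywhere. Lepore [7] treated a duopoly with unequal costs and gave a sufficient condition under proportional rationing. Reynolds and Wilson [8] showed that demand uncertainty can destroy the Cournot outcome.

The closest work is Lepore [9]. It gives necessary and sufficient conditions for the Cournot outcome in a duopoly with uncertain demand, for rules ranging from efficient to proportional. Our characterization holds for any number of unequal firms, covers uncertain supply and multidimensional investment, and does not need the solution of the pricing game. The complications of that game beyond duopoly are described in [10], [11].

Our set-aside rule has the residual demand of Tasnádi's combined rule [12]. Examining the two ends of the price support, as in Lemma 2, is a standard technique [2], [10], [11]. The main new step is inequality (15), which turns stability at one profile into a bound at others.

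## II. Network Model

There are $N\ge2$ operators and finitely many states $\omega$, with probabilities $\mu_\omega>0$. The game has three stages.

- *Stage I.* The operators simultaneously choose plans $x_i$ from convex sets $X_i$. A plan has a convex cost $c_i(x_i)$ and yields bandwidth $B_i(x_i,\omega)\ge0$, which is affine in $x_i$.
- *Stage II.* The state and all bandwidths become public. The operators simultaneously announce prices.
- *Stage III.* The users buy bandwidth.

Each operator maximizes expected revenue minus cost. A *long-term lease* has $B_i=x_i\ge0$ and cost $C_ix_i$ with $C_i>0$. A *dynamic lease* has one such coordinate per state, paid for in that state. Spectrum sensing adds a coordinate that is multiplied by a random yield.

The users are those of [1], treated as a divisible population. User $k$ has a characteristic $g_k$, equal to its power times its channel gain divided by the noise density. With bandwidth $w$ it has SNR $g_k/w$, and it maximizes its rate minus its payment. Let $G=\sum_k g_k$, which may depend on the state. Write $D(p)$ for the total demand and $\eta(p)=-pD'(p)/D(p)$ for its elasticity.

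The high SNR rate $w\ln(g_k/w)$ gives the log-concave demand

$$D(p)=Ge^{-(1+p)},\qquad \eta(p)=p.\tag{1}$$

For the Shannon rate $w\ln(1+g_k/w)$, put $v=\mathrm{SNR}/(1+\mathrm{SNR})$. The user's first-order condition gives

$$p=-\ln(1-v)-v,\qquad D=G\,\frac{1-v}{v},\qquad \eta=\frac{p}{v^2}=\frac12+\frac v3+\frac{v^2}4+\cdots.\tag{2}$$

Both demands satisfy the following assumption, which is in force throughout.

**Assumption 1.** In each state, $D$ is positive and continuously differentiable with $D'<0$ on an interval $(0,\hat p)$, where $\hat p\le\infty$, and $D$ tends to $0$ at $\hat p$. The elasticity is strictly increasing and exceeds $1$ somewhere.

We allow $D(0)=\infty$. The assumption implies that $pD(p)\to0$ at $\hat p$. It also makes $\ln D$ strictly concave in $\ln p$, so

$$D(p')\le D(p)\,(p'/p)^{-\eta(p)},\quad\text{strictly if }p'\ne p.\tag{3}$$

Let $P$ be the inverse of $D$, with $P(S)=0$ for $S\ge D(0)$. An operator is *active* if $B_i>0$.

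**Table I. Key notation**

| Symbol | Meaning |
|---|---|
| $S=\sum_jB_j$, $\ S_{-i}=S-B_i$ | Total bandwidth, and that of $i$'s rivals |
| $s_i=B_i/S$ | Share of operator $i$ |
| $P(S)$ | Clearing price |
| $\lambda_i$ | Sharing index of operator $i$ |
| $R_i$ | Expected revenue in a pricing equilibrium |
| $M_i$ | Cournot marginal revenue |

## III. Backward Induction of the Three-Stage Game

### A. Rationing in Stage III

Users approach the cheaper operators first. The demand left at price $p$ is

$$d(p)=\Big[D(p)-\sum_{j:\,p_j<p}B_j\,a_j\big(D(p)/D(p_j)\big)\Big]^+.\tag{4}$$

Here $a_j$ measures how much demand at the higher price is removed by one unit sold by operator $j$. The operators charging $p$ together sell the smaller of $d(p)$ and their total bandwidth. They divide this amount by any Borel rule that respects their bandwidths.

**Definition 1 (Admissible Rule).** A rule $a_j:[0,1]\to[0,1]$ is admissible with *sharing index* $\lambda_j\in[0,1]$ if it is continuous and nondecreasing, and

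$$a_j(1)=1,\qquad a_j'(1)=1-\lambda_j,\qquad a_j(r)\ge r^{1-\lambda_j}.\tag{5}$$

All rules below are admissible. The leading example is the *set-aside rule*

$$a(r)=\lambda+(1-\lambda)r.\tag{6}$$

Under this rule, a sold-out operator sells $(1-\lambda)B_j$ to exclusive subscribers, each of whom receives its full demand. These subscribers form a fraction $(1-\lambda)B_j/D(p_j)$ of the population, weighted by $g_k$. The remaining $\lambda B_j$ is sold, in proportion to $g_k$, to the users who obtain no such subscription. They may aggregate it with other bands. Subtracting both effects from $D(p)$ gives (4).

The case $\lambda=0$ is proportional rationing, the rule in [1]. The case $\lambda=1$ is efficient rationing, the rule in [2].

### B. Operators' Pricing Competition in Stage II

**Game 1 (Pricing Game).** Fix a state and a bandwidth profile.

- Players: the active operators.
- Strategies: probability distributions on the price interval $[0,\hat p]$. The price $\hat p$ earns nothing.
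- Payoffs: expected revenues under (4).

This game always has an equilibrium (Appendix A).

**Definition 2 (Stable Profile).** A profile with $0<S<D(0)$ is stable if, with $\eta=\eta(P(S))$,

$$\eta\Big(s_i+\sum_{j\ne i}\lambda_js_j\Big)\ge s_i\qquad\text{for every }i.\tag{7}$$

**Theorem 1.** *Let $0<S<D(0)$. It is an equilibrium for all active operators to charge $P(S)$ if and only if the profile is stable. In that case there is no other equilibrium, pure or mixed.*

The proof is in Appendix B. Stability is automatic when $\eta\ge1$. When demand is inelastic, it requires enough of the rivals' bandwidth to be shared.

A change of bandwidth can destroy stability, and the deviator can then earn more than its Cournot revenue. The next theorem limits that gain.

**Theorem 2.** *Take a stable profile with clearing price $p$ and elasticity $\eta$, and let $M_i=p(1-s_i/\eta)$. Suppose operator $i$ alone changes its bandwidth to $b\ge0$. Every equilibrium of the resulting pricing game satisfies*

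$$R_i\le pB_i+M_i(b-B_i),\tag{8}$$

*provided that at least one of the following holds:*

- *(a) $b\ge B_i$.*
- *(b) The profile with $B_i$ replaced by $0$ is stable or is zero.*
- *(c) $D$ is log-concave, and either all indices are equal or $N=2$.*
- *(d) All operators use the same set-aside rule. In addition, either every share is at most $1/4$, or every share is at most $1/3$ and $\eta\ge1/2$.*

The proof is in Appendix C. The idea is that the operator at the top of the price range must earn at least what it could get by undercutting everyone. Stability then forces the bottom of the range down, and the bottom price determines the deviator's revenue unless its cut is very deep.

### C. Operators' Investment Strategies in Stage I

A subgame perfect equilibrium (SPE) here consists of nonrandom plans and an equilibrium of every pricing game, such that no operator gains by changing its plan. It is *market clearing* if on its path, in every state, $0<S<D(0)$ and all active operators charge $P(S)$. We compare it with the following benchmark.

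**Game 2 (Cournot Game).** The operators choose plans $x_i\in X_i$, and operator $i$ receives $\sum_\omega\mu_\omega B_i(x_i,\omega)P_\omega(S_\omega)-c_i(x_i)$.

**Theorem 3.** *Suppose that demand is log-concave in every state, and that either all indices are equal or $N=2$. Let $x^*$ be plans with $0<S_\omega<D_\omega(0)$ in every state. The following are equivalent.*

1. *The plans $x^*$ are those of a market-clearing SPE.*
2. *The plans $x^*$ form a Cournot equilibrium, and their profile is stable in every state.*
3. *The profile is stable in every state, and for all $i$ and $x_i\in X_i$,*

$$\sum_\omega\mu_\omega M_{i,\omega}\big(B_i(x_i,\omega)-B_i(x_i^*,\omega)\big)\le c_i(x_i)-c_i(x_i^*).\tag{9}$$

*When these statements hold, every choice of pricing equilibria off the path supports $x^*$.*

*Without the first sentence's hypotheses, 1 still implies 2, and 2 implies 3. The remaining conclusions hold if, for each state and operator, one of (b)–(d) in Theorem 2 applies.*

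The proof is in Appendix D. Condition (9) is the Cournot first-order condition. Subgame perfection can therefore be tested using only first derivatives at the proposed outcome.

## IV. Equilibrium Summary

Consider the high SNR demand (1), long-term leases with $C_1\le\dots\le C_N$, and a common index $\lambda$. Let $\hat G=\exp\sum_\omega\mu_\omega\ln G_\omega$, and let $\bar p$ be the mean clearing price. Since $M_{i,\omega}=p_\omega-s_i$, condition (9) leaves one candidate:

$$s_i=(\bar p-C_i)^+,\quad \sum_is_i=1,\quad S=\hat Ge^{-(1+\bar p)},\quad p_\omega=\bar p+\ln\frac{G_\omega}{\hat G}.\tag{10}$$

Condition (7) is tightest for the largest operator in the worst channel state. Theorem 3 gives the following.

**Corollary 1.** *In this setting, a market-clearing SPE exists if and only if*

$$\bar p-\ln\frac{\hat G}{\min_\omega G_\omega}\ \ge\ \frac{s_1}{\lambda+(1-\lambda)s_1}.\tag{11}$$

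*Its outcome is then (10).*

**Table II. Market-clearing equilibria at high SNR with two operators and one state**

| | $C_1+C_2<1$ | $C_1+C_2\ge1$, $\ C_2-C_1\le1$ | $C_2-C_1>1$ |
|---|---|---|---|
| Smallest $\lambda$ | $\dfrac{(1-C_1)^2-C_2^2}{(1+C_1)^2-C_2^2}$ | $0$ | $0$ |
| Price | $(1+C_1+C_2)/2$ | $(1+C_1+C_2)/2$ | $1+C_1$ |
| Share $s_1$ | $(1+C_2-C_1)/2$ | $(1+C_2-C_1)/2$ | $1$ |

**Observation 1.** The high-cost equilibria of [1] survive unrestricted leasing and mixed pricing. Its equilibria with $C_1+C_2<1$ do not.

**Observation 2.** Partial aggregation restores market clearing at low costs. For $C_1=C_2=1/4$, the exact requirement is $\lambda\ge1/3$.

**Observation 3.** Channel variation affects existence only through the ratio of the geometric mean of $G$ to its minimum.

We next exclude equilibria that do not clear the market.

**Theorem 4.** *Assume one state and long-term leases, with $C_1\le\dots\le C_N$ and $C_1<\hat p$.*

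- *(a) Under efficient rationing, for any demand satisfying Assumption 1, every SPE with nonrandom leases is market clearing.*
- *(b) For demand (1) and a common index $\lambda$, let*

$$\lambda^\circ=\Big(\frac{(1-C_1)^+}{1+C_1}\Big)^2.\tag{12}$$

*If $\lambda\ge\lambda^\circ$, then (10) is an SPE outcome, and it is the only one with nonrandom leases. If $\lambda<\lambda^\circ$, there are $N$ and $C_2,\dots,C_N\ge C_1$ for which no market-clearing SPE exists.*

The proof is in Appendix E. Part (a) is familiar from [2]–[4] in their settings. It is included for use in the next section.

## V. Equilibrium Analysis under the General SNR Regime

The Shannon demand (2) is not log-concave, so we use parts (b) and (d) of Theorem 2. Suppose all operators have long-term leases at the same unit cost $C$. Here $M_{i,\omega}=p_\omega-s_iv_\omega^2$, with $v_\omega=G_\omega/(G_\omega+S)$. Condition (9) therefore forces equal shares and reduces to

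$$\sum_\omega\mu_\omega v_\omega^2\Big(\eta_\omega-\frac1N\Big)=C.\tag{13}$$

By (2), the left side decreases strictly from $\infty$ to $0$ as $S$ grows. Hence (13) has exactly one solution.

**Theorem 5.** *Assume demand (2) and long-term leases at a common unit cost $C>0$.*

- *(a) Let $N\ge3$ operators use the set-aside rule (6). A market-clearing SPE exists if and only if $(1+(N-1)\lambda)\min_\omega\eta_\omega\ge1$ at the solution of (13). If $\lambda\ge1/(N-1)$, this holds for every $C$ and every finite distribution of $G$. For any smaller $\lambda$, it fails when $C$ is small.*
- *(b) If at least three operators ration efficiently, a market-clearing SPE exists, whatever admissible rules the others use.*
- *(c) Let $N=2$, with one state and $C$ sufficiently small. No admissible rules give a market-clearing SPE. Under efficient rationing there is no SPE with nonrandom leases at all.*

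The proof is in Appendix F. The high SNR approximation is thus misleading at low costs. With one state and equal costs tending to zero, (11) requires $\lambda\to1$ for every $N$, and $\lambda=1$ suffices. Under the Shannon rate, three operators need only $\lambda=1/2$, while two cannot clear the market under any admissible rule. Part (c) also shows that log-concavity cannot simply be dropped from Theorem 3.

## VI. Impact of Operator Competition

We return to the setting of Corollary 1 and assume (11). By (10), operator $i$ has expected profit $Ss_i^2$. User $k$ has payoff $g_ke^{-(1+p_\omega)}$, so the users' total payoff is $S$.

### A. Comparison with the Coordinated Case

With one state, coordinated operators charge $1+C_1$ and earn $Ge^{-(2+C_1)}$ [1]. The competitive price $C_1+s_1$ is no higher, so no user loses from competition. The ratio of competitive to coordinated total profit is $e^{1-s_1}\sum_is_i^2$.

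For two operators this ratio equals $\frac12(1+\delta^2)e^{(1-\delta)/2}$, with $\delta=\min(C_2-C_1,1)$. This is the function found in [1] for high comparable costs, and its minimum is about $0.773$. Whenever the market clears, the duopoly loses less than $23\%$ of the coordinated profit.

### B. Comparison with Dynamic Leasing

Under dynamic leases, (9) separates across states, and the price is $\bar p$ in each state. Condition (11) implies that this outcome is stable, so it is an SPE outcome. Moving from long-term to dynamic leases multiplies every operator's expected profit, and the users' expected total payoff, by the same factor $\mathbb E[G]/\hat G\ge1$.

## VII. Conclusion and Future Work

For log-concave demand and admissible rules with a common index, an interior Cournot outcome fails to be subgame perfect only when some operator wants to raise its price marginally in some state. Under the Shannon rate, a deep cut in leasing is a second source of failure. It occurs in a low-cost duopoly, but not among three or more identical operators with a common set-aside.

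We have not described the equilibria that arise when (7) fails, and Theorem 4 does not cover randomized leases. Operator-dependent channel gains are another natural extension.

## Appendix

### A. Properties of the Pricing Game

We use two consequences of (4) and $a_j\le1$. An operator charging $p$ sells at most $\min(B_i,d(p))$. It sells out if $D(p)\ge\sum_{j:p_j\le p}B_j$.

**Lemma 1.** *Game 1 has an equilibrium.*

*Proof.* A game with compact metric strategy sets and bounded Borel payoffs $u_i$ has a mixed equilibrium if $\sum_iu_i$ is upper semicontinuous and the game is uniformly payoff secure [13], [14]. The latter means that for each $p_i$ and $\epsilon>0$ there is $p_i'$ such that every $p_{-i}$ has a neighborhood on which $u_i(p_i',\cdot)\ge u_i(p_i,p_{-i})-\epsilon$.

Fix an order of the operators and break ties in that order. Revenues are then continuous on the closed set of price vectors with that order, since an operator's revenue tends to zero as its price tends to $0$ or $\hat p$. Total revenue does not depend on how ties are broken, so it is continuous everywhere.

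For security, only $0<p_i<\hat p$ needs attention. Take $p_i'$ slightly below $p_i$. In a small neighborhood of $p_{-i}$, every rival that charged at least $p_i$ stays above $p_i'$. Each other rival removes at most $B_ja_j(\min\{1,D(p_i')/D(p_j)\})$ from the demand. This expression is uniformly continuous in $(p_i',p_j)\in[p_i/2,p_i]\times[0,p_i]$. Hence the loss is at most $\epsilon$ for a choice of $p_i'$ that does not depend on $p_{-i}$. ∎

Fix an equilibrium. Let $y$ and $z$ be the lowest and highest points of the union of the supports. We have $y<\hat p$, since otherwise any interior price would be profitable. Put $\tilde B_j=\min(B_j,D(y))$. Call an active operator $j$ *pivotal* if $S_{-j}<D(y)$.

**Lemma 2.**

- *(i) $R_j\ge B_jP(S)$ for all $j$, and $y\ge P(S)$.*
- *(ii) $R_j\ge y\tilde B_j$, with equality if $y$ lies in $j$'s support. The support of every pivotal operator contains $y$.*
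- *(iii) If $y>0$, then $z<\hat p$. With $\tau=z/y$ and $r=D(z)/D(y)$, some pivotal operator $t$ satisfies*

$$D(y)\ \ge\ \frac{\tilde B_t}{\tau r}+\sum_{j\ne t}B_j\frac{a_j(r)}r\ \ge\ \frac{\tilde B_t}{\tau r}+\sum_{j\ne t}B_jr^{-\lambda_j}.\tag{14}$$

*Proof.* (i) An operator sells out at every price up to $P(S)$. Lower prices are therefore strictly worse than $P(S)$.

(ii) Prices just below $y$ give the lower bound, which is trivial if $y=0$. If $y$ lies in $j$'s support, some optimal prices of $j$ converge to $y$, and this gives equality.

Suppose that $j$ is pivotal and its support starts at $\ell>y$. Choose $p'\in(y,\ell)$ with $D(p')>S_{-j}$. Every other operator sells out at all prices up to $p'$, so none charges less than $p'$. This contradicts the definition of $y$.

(iii) All active operators earn positive revenue by (ii), so $z<\hat p$. Define $Z_t=D(z)-\sum_{j\ne t}B_ja_j(r)$. Since all prices are at least $y$, we have $a_j(D(z)/D(p_j))\ge a_j(r)$. We claim that $R_t\le zZ_t$ for some active $t$. Let $T$ be the set of operators with an atom at $z$.

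Suppose $|T|\le1$. Take $t\in T$ if possible, and otherwise any $t$ whose support contains $z$. Its rivals charge less than $z$ almost surely. Either $z$ is optimal for $t$, or some optimal prices increase to $z$. In both cases $R_t\le z[Z_t]^+$, using bounded convergence in the second. Since $R_t>0$, the claim follows.

Suppose $|T|\ge2$. As a member $j$ of $T$ undercuts $z$ by a vanishing amount, its sales tend to $\min(B_j,d(z))$. Because $z$ is optimal, it must sell this amount at $z$ almost surely. On the event that all members of $T$ charge $z$, we therefore have

$$\sum_{j\in T}\min(B_j,d(z))=\min\Big(d(z),\sum_{j\in T}B_j\Big).$$

This forces $d(z)=0$ or $d(z)\ge\sum_{T}B_j$. If $d(z)=0$ almost surely on this event, then by independence the operators outside $T$ exhaust the demand at $z$ almost surely. The members of $T$ would then earn nothing. So $d(z)\ge\sum_TB_j$ with positive probability. For any $t\in T$ this gives $Z_t\ge B_t$, and hence $R_t\le zZ_t$.

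Now divide $y\tilde B_t\le zZ_t$ by $zr$ and use (5) to obtain (14). Its right side exceeds $S_{-t}$, so $t$ is pivotal. ∎

**Lemma 3.** *Suppose at least two operators are active and $y>0$. If the operator $t$ of Lemma 2 satisfies $\eta(y)\big(B_t+\sum_{j\ne t}\lambda_jB_j\big)\ge B_t$, then $z=y$ and $D(y)=S$.*

*Proof.* Write $\eta_y=\eta(y)$. The hypothesis remains true with $\tilde B_t$ in place of $B_t$. This is trivial if $\eta_y\ge1$, and otherwise follows from $\tilde B_t\le B_t$. By (3), $r\le\tau^{-\eta_y}$. Using (14) and $\tau^u\ge1+u\ln\tau$,

$$D(y)\ge\tilde B_t\tau^{\eta_y-1}+\sum_{j\ne t}B_j\tau^{\eta_y\lambda_j}\ge\tilde B_t+S_{-t}.$$

The first inequality is strict if $\tau>1$. Since $S_{-t}>0$, we get $\tilde B_t<D(y)$, so $\tilde B_t=B_t$. Lemma 2(i) gives $D(y)\le S$. Equality therefore holds throughout, and $\tau=1$. ∎

### B. Proof of Theorem 1

Let the rivals of $i$ charge $p=P(S)$. At a slightly higher price $p'$, an active operator $i$ earns $p'\big[D(p')-\sum_{j\ne i}B_ja_j(D(p')/S)\big]$. The right derivative at $p$ is

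$$B_i-\eta\Big(B_i+\sum_{j\ne i}\lambda_jB_j\Big).$$

So (7) is necessary. It holds trivially for inactive operators.

Conversely, assume (7). If only one operator is active, then $\eta\ge1$, and $p$ is its unique optimal price. Otherwise, every equilibrium has $\eta(y)\ge\eta$ by Lemma 2(i), and Lemma 3 gives $y=z=p$. An equilibrium exists by Lemma 1. ∎

### C. Proof of Theorem 2

Choose units so that $p=S=1$ at the stable profile. Then $B_j=s_j$, and (3) reads $D(p')\le(p')^{-\eta}$. By (7), $m:=s_i/\eta$ lies in $[0,1]$. The claim is

$$R_i\le ms_i+(1-m)b.$$

We may assume $b>0$. Fix an equilibrium after the change, with $y,z,\tau,r,t$ as in Lemma 2.

**1) The deviator is pivotal.** This case needs none of (a)–(d). By Lemma 2(ii), $R_i=y\tilde b$, where $\tilde b=\min(b,D(y))$. We may assume $y>0$. Each rival has $\tilde B_j=s_j$, because $S_{-i}<D(y)$.

Suppose $s_i>0$. Put $\theta=\tilde b/s_i$ and $w=s_t+\sum_{j\ne t}\lambda_js_j\in[0,1]$. Apply the arithmetic–geometric mean inequality to (14), with the original shares as weights. It gives $D(y)\ge\theta^{s_i}\tau^{-s_t}r^{-w}$. Hence

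$$\theta^{s_i}\ \le\ \tau^{s_t}D(y)^{1-w}D(z)^w\ \le\ y^{-\eta}\,\tau^{\,s_t-\eta w}\ \le\ y^{-\eta}.\tag{15}$$

The last step is (7) for operator $t$. Thus $y\le\theta^{-m}$, and by concavity

$$R_i\le s_i\theta^{1-m}\le ms_i+(1-m)\tilde b.\tag{16}$$

This proves the claim. If $s_i=0$, drop the term of $i$ from (14). The same computation gives $y\le1$, so $R_i\le b$, as required.

**2) The deviator is not pivotal, under (a), (b) or (c).** Now $D(y)\le S_{-i}$. Hence $y\ge P(S_{-i})\ge1$, at least two operators are active, and $t\ne i$.

Under (a), the hypothesis of Lemma 3 follows from (7), since $\eta(y)\ge\eta$ and $b\ge B_i$. Under (b), it follows from stability without $i$, since $\eta(y)\ge\eta(P(S_{-i}))$. Lemma 3 then gives $D(y)=S_{-i}+b$, a contradiction.

We show that (c) implies (b). Let $S'=S_{-i}>0$, $p'=P(S')$ and $\eta'=\eta(p')$. If $\eta'\ge1$, stability is automatic. Otherwise revenue increases on $[1,p']$, and $-D'/D$ is nondecreasing by log-concavity. Therefore

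$$\eta'S'=p'D(p')\cdot\frac{-D'(p')}{D(p')}\ge\eta.$$

With a common index, every $j\ne i$ then satisfies

$$\eta'\big(\lambda S'+(1-\lambda)s_j\big)\ge\eta\big(\lambda+(1-\lambda)s_j\big)\ge s_j.$$

With $N=2$, we have $\eta's_j=\eta'S'\ge\eta\ge s_j$. In both cases (b) holds.

**3) The deviator is not pivotal, under (d).** By part 2 we may assume $b=\theta s_i$ with $0<\theta<1$. We may also assume $\eta<1$, since otherwise (b) holds. As before, $t\ne i$ and $y\ge1$. Put

$$\alpha=\frac{s_i}{1-s_t}\le\frac12,\qquad \sigma=\frac{s_t}{1-s_t}\le\frac12,\qquad L=1-s_t-s_i+b.$$

The rivals of $t$ hold $L\ge(1-\alpha)(1-s_t)$. Since $t$ is pivotal, $D(y)>L\ge1/3\ge s_t$, so $\tilde B_t=s_t$.

First we bound $y$. Apply the argument of (15) to the two terms $s_t/(\tau r)$ and $Lr^{-\lambda}$, with weights $s_t$ and $1-s_t$. It gives $(1-\alpha)^{1-s_t}\le y^{-\eta}$, so

$$y\le(1-\alpha)^{-m/\alpha}\le4^m\le1+\kappa m.$$

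By convexity we may take $\kappa=3$ always, and $\kappa=5/2$ if $m\le2/3$.

Next we bound $\theta$. Since $r\le\tau^{-\eta(y)}\le\tau^{-\eta}$, the first inequality in (14) and the rule (6) give

$$s_t+L-b\ \ge\ D(y)\ \ge\ s_t\tau^{\eta-1}+L+\lambda L(\tau^\eta-1).$$

In particular $\tau>1$. Stability gives $\lambda L\ge(1-\alpha)s_t(1-\eta)/\eta$. Therefore

$$0<\theta\le\frac\sigma\alpha\,(1-\tau^{\eta-1})\big(1-(1-\alpha)h\big),\qquad h=\frac{(1-\eta)(\tau^\eta-1)}{\eta(1-\tau^{\eta-1})}.\tag{17}$$

Let $X=\ln\tau$. The number $h$ is the mean of $e^u$ under the density proportional to $e^{(\eta-1)u}$ on $[0,X]$, so it increases with $\eta$. Comparing with $\eta=0$ gives $h\ge X/(1-e^{-X})\ge1+X/2$. If $\eta\ge1/2$, comparing with $\eta=1/2$ gives $h\ge\sqrt\tau$.

Finally, $R_i\le zb=s_i\theta\tau y$. It therefore suffices to prove

$$\Phi:=\theta\Big(\frac{\tau-1}m+\kappa\tau+1\Big)\le1.$$

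*Shares at most $1/4$.* Here $\alpha,\sigma\le1/3$ and $1/m\le4\eta/(3\alpha)$. The last factor in the bound (17) is at most $\alpha-X/3$, so $X<3\alpha\le1$. Thus $\tau<3$ and $\tau-1\le2X\le6\alpha$. Also

$$\theta\le\frac{(1-\eta)X(\alpha-X/3)}{3\alpha}\le\frac{(1-\eta)\alpha}4\le\frac{1-\eta}{12}.$$

With $\kappa=3$, we get $\Phi\le(1-\eta)(8\eta+10)/12<1$.

*Shares at most $1/3$ and $\eta\ge1/2$.* Here $m\le2/3$ and $1/m\le3\eta/(2\alpha)$. Write $\sqrt\tau=1+2\alpha\xi$ with $\xi>0$. Then (17) gives

$$\theta\le\tfrac12(1-\xi)(1-\tau^{\eta-1}).$$

So $\xi<1$, $\sqrt\tau\le1+\xi$, and $(\tau-1)/m\le9\eta\xi$. We also have

$$\eta(1-\tau^{\eta-1})\le\frac X4\le\frac\xi2,\qquad 1-\tau^{\eta-1}\le1-\tau^{-1/2}\le\frac{\xi}{\sqrt\tau}.$$

Use the first bound on the first term of $\Phi$ and the second on the rest, with $\kappa=5/2$. This yields

$$\Phi\le\tfrac12\,\xi(1-\xi)\big(\tfrac72+7\xi\big)\le\tfrac12\big(\tfrac78+\tfrac{28}{27}\big)<1.\qquad∎$$

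### D. Proof of Theorem 3

Assume statement 1. Theorem 1 gives stability in every state. By Lemma 2(i), any deviation earns at least its Cournot payoff. Payoffs on the path are the Cournot payoffs, so $x^*$ is a Cournot equilibrium.

Assume statement 2, and move a fraction $\epsilon$ of the way from $x_i^*$ to $x_i$. By convexity, the cost rises by at most $\epsilon(c_i(x_i)-c_i(x_i^*))$. The derivative of the Cournot revenue at $\epsilon=0$ is the left side of (9). This proves statement 3.

Assume statement 3, and choose any equilibrium of each pricing game. By Theorem 1, the market clears on the path. Suppose operator $i$ deviates to $x_i$. Applying Theorem 2 in each state shows that its expected revenue rises by at most the left side of (9). The deviation is therefore not profitable. ∎

### E. Proof of Theorem 4

Suppose an active operator with unit cost $C$ and share $s$ satisfies the first-order condition $p(1-s/\eta)=C$. We first check that its own inequality in (7) holds. Under efficient rationing, that inequality is $\eta\ge s$, which follows from $C>0$. For demand (1), $p=C+s$, and the inequality is equivalent to

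$$C\ge(1-\lambda)(C+s)(1-s).\tag{18}$$

If $C\ge1$, this always holds. If $C<1$, the product $(C+s)(1-s)$ has maximum $(1+C)^2/4$, attained at $s=(1-C)/2$. Since $4C/(1+C)^2$ increases on $[0,1]$, (18) holds whenever $C\ge C_1$ and $\lambda\ge\lambda^\circ$. In particular, (10) is then stable, and it is an SPE outcome by Theorem 3.

Now take any SPE with nonrandom leases. Some operator is active, because $C_1<\hat p$. Every active operator covers its positive cost, so Lemma 2(ii) gives $y>0$. The operator $t$ is pivotal, so $y\tilde B_t=R_t\ge C_tB_t$. Hence $y\ge C_t$. Since $S_{-t}<D(y)$, operator $t$ has a Cournot best reply $q>0$, with price $p>C_t$.

Use the profile in which $t$ leases $q$ as the reference profile in Appendix C, part 1, with $i=t$ and $b=B_t$. That argument uses (7) only for $t$, which we have just verified. Here $1-m=C_t/p\in(0,1)$, so (16) gives

$$R_t-C_tB_t\le(p-C_t)q-C_t(B_t-\tilde B_t),$$

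strictly unless $\tilde B_t=q$. By Lemma 2(i), operator $t$ can secure $(p-C_t)q$ by leasing $q$. It follows that $B_t=\tilde B_t=q$ and $y=p=P(S)$. Lemma 3 now shows that the market clears. If $t$ is the only active operator, Theorem 1 shows the same. This proves (a), and Corollary 1 gives the uniqueness in (b).

If $\lambda<\lambda^\circ$, put $s=(1-C_1)/2$ and $p=C_1+s$. Take $n\ge(1-s)/s$ rivals, each with cost $p-(1-s)/n\ge C_1$. The solution of (10) has $s_1=s$ and violates (18). ∎

### F. Proof of Theorem 5

By Theorem 3, the solution of (13) is the only candidate for a market-clearing SPE. By (2), $\eta>1/2$ at every positive price. As $C\to0$, we have $S\to\infty$, $v_\omega\to0$ and $\eta_\omega\to1/2$.

(a) The shares are $1/N\le1/3$, so Theorem 2(d) applies. Condition (7) reads $\eta_\omega(1+(N-1)\lambda)\ge1$. All the claims follow from Theorem 3 and the facts above.

(b) Even after one operator is removed, each remaining operator has a rival of equal size with index $1$. Since $2\eta>1$, the profile is stable both before and after the removal. Theorem 2(b) and Theorem 3 apply.

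(c) Each operator's Cournot profit is $(S/2)(v^2/2)=Gv(1-v)/4$, which tends to $0$ with $C$. Let one operator instead lease $b=D(1)/2$. For small $C$, its rival holds more than $b$, and so secures revenue $b$ by charging $1$.

By (2), $pD(p)\to0$ as $p\to0$. Hence there is $p_0\in(0,1)$, independent of $C$ and of the rules, below which the rival never prices in equilibrium. The deviator sells out just below $p_0$, so its profit is at least $b(p_0-C)$. For small $C$, this exceeds its Cournot profit. The last claim follows from Theorem 4(a). ∎
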